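# When is it optimal to maintain the most worn machines first? Identical machines with imperfect interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider identical machines that deteriorate gradually, without failures, and receive a prescribed number of imperfect maintenance interventions in each period. Every index that increases with wear then selects the most worn machines. We ask when this policy exactly minimises the discounted cost, for every fleet size, initial state and calendar of interventions. Under two order conditions on the transition laws, we give a sufficient condition that involves a single machine. For a constant wear rate, truncated geometric repairs, linear or quadratic operation costs and linear maintenance costs, subject to a monotonicity assumption on the costs, we obtain one explicit inequality that is necessary and sufficient. In that model the policy is optimal in all fleets if and only if it is optimal in two particular two-machine problems. If the operation cost is not constant, the inequality fails for discount factors close to one, however slight the imperfection.

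## 1. Introduction

A manager with fewer repairmen than machines must decide which machines to maintain in each period. If the machines are identical, the natural choice is the most worn ones. When interventions are perfect, this choice has a simple justification: the maintained machine always ends up as good as new, so the decision only determines which machines are left behind.

Imperfect interventions remove this justification. Ruiz-Hernández, Pinar-Pérez and Delgado-Gómez [1] study a model in which an intervention takes a machine from wear level $x$ to a random level $y<x$. In their experiments, level $y$ has probability proportional to $e^{-\nu y}$. A more worn machine therefore tends to come out of maintenance in worse condition, and the outcomes of two alternative decisions can no longer be ranked machine by machine. They propose an index policy and compare it numerically with several others, including the naive rule of maintaining the most worn machines.

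For identical machines and a prescribed number of interventions, the naive rule coincides with the policy of any index that increases with wear. This article asks when that common policy is exactly optimal.

We answer the question for the pure deterioration version of the model, with the repair law and cost families used in the experiments of [1] (Theorem 3). Suppose, for example, that both costs are linear and nondecreasing, and that maintenance costs grow no faster than operation costs. With wear probability $p$ and discount factor $\beta$, the policy is optimal in every fleet whenever $\beta p/(1-\beta)\le 6$, and the constant 6 cannot be increased. A sufficiently patient manager, in contrast, sometimes gains by maintaining the less worn machine first.

## 2. Literature Review

Whittle [2] introduced restless bandits and their index policy. Glazebrook et al. [3, 4] developed indices for machine maintenance, and Akbarzadeh and Mahajan [5] gave general sufficient conditions for indexability. Weber and Weiss [6] and Gast et al. [7] proved that the index policy is asymptotically optimal in average cost under a global attractor hypothesis. These results do not determine whether it is optimal in a finite system.

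Exact results are known for several symmetric systems, and Niño-Mora [8, Section 7] surveys those for restless bandits. Koole [9] determined the optimal assignment of a repairman to groups of identical components. Tian and Shone [10] proved optimality of an index policy for identical two-state machines on a complete network. Ahmad et al. [11] and Ahmad and Liu [12] established optimality of myopic sensing for positively correlated two-state channels. Ouyang and Teneketzis [13] gave sufficient conditions for channels with more states. Kadota et al. [14] proved that serving the oldest information first is optimal in symmetric networks, where a transmission either resets the age or has no effect.

The arguments for channel sensing use the fact that an activated arm moves to one end of the priority order. An imperfectly repaired machine can instead reappear in the middle of that order, with a distribution that depends on its previous position. We know of no earlier necessary and sufficient condition for exact optimality with such repairs.

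Our proof uses three established devices: rewriting costs as rewards for activation, propagating inequalities through value iteration [15], and the characterisation of the likelihood ratio order by antisymmetric functions [16]. The new step uses submodularity to reduce the interaction between machines to a single-machine quantity, the difference between performing wear and repair in their two possible orders. We do not use the indexability results of [1].

Section 3 formulates the problem and Section 4 gives general optimality conditions. Section 5 puts them in closed form, Section 6 evaluates them, and Section 7 concludes.

## 3. The Multi-Machine Maintenance Problem with Identical Machines

The manager observes the wear of every machine. A calendar specifies how many interventions take place in each period, and the manager chooses the machines that receive them. The remaining machines operate and may deteriorate. A constant calendar gives Whittle's formulation, and a variable one allows for changes in crew availability.

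### 3.1. Mathematical Formulation

There are $N$ machines with states in $\mathbb N=\{0,1,\dots\}$. Operating a machine in state $x$ costs $K(x)$ and moves it according to a kernel $P$. Intervening costs $C(x)$ and moves it according to a kernel $Q$. These are the kernels $P^0$ and $P^1$ of [1]. Machines move independently given the decisions, and costs are discounted by $\beta\in(0,1)$.

A *calendar* is a sequence $R_t\in\{0,\dots,N\}$, $t\ge0$. Exactly $R_t$ machines receive an intervention in period $t$. Policies may be randomised and may depend on the history.

**Assumption 1.** For every $x$, $P(x,x)+P(x,x+1)=1$, $P(x,x+1)>0$, and $Q(x,y)=0$ for $y>x$. The functions $K$ and $C$ have at most polynomial growth.

**Definition 1 (Worst-First Policy).** The *worst-first policy* intervenes in the $R_t$ machines with the largest states. It is *universally optimal* if it minimises the expected discounted cost for every $N$, initial state and calendar.

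By symmetry, the way ties are broken does not affect its cost.

Write $P\varphi(x)=\sum_yP(x,y)\varphi(y)$, and similarly for $Q$. Thus $QP$ describes an intervention followed by operation. Put $\Delta\varphi(x)=\varphi(x+1)-\varphi(x)$ and

$$U=\sum_{t\ge0}\beta^tP^tK,\qquad \rho=U-C-\beta QU .$$

Here $U$ is the cost of never maintaining a machine, and $\rho$ is the saving from maintaining it once, immediately.

Under either action, the current cost of a machine equals $U(X_t)-\beta\,\mathbb E[U(X_{t+1})\mid X_t,\text{action}]$, less $\rho(X_t)$ if it is maintained. Summing over time, the cost of any policy is

$$\sum_{i=1}^NU(X_i(0))-\mathbb E\sum_{t\ge0}\beta^t\sum_{i\in S_t}\rho(X_i(t)),\tag{1}$$

where $S_t$ is the set of machines maintained in period $t$. The series converge because $X_i(t)\le X_i(0)+t$. The manager therefore maximises the discounted savings in (1).

**Comment.** A universally optimal policy is also optimal for random calendars that are independent of the machines. We do not let the manager choose $R_t$ in response to the observed wear, as the virtual machines of [1] permit.

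## 4. Optimality Analysis

### 4.1. Cost of postponing intervention

Compare two plans for one machine. The first operates and then intervenes, and the second intervenes and then operates. If both are followed by a continuation cost $v:\mathbb N\to\mathbb R$, the excess cost of the first is

$$\Phi_v=\Psi-\beta^2\Gamma v,\qquad\text{where}\quad \Psi=K-C+\beta PC-\beta QK,\quad \Gamma=QP-PQ .$$

Write $\Phi=\Phi_U$. From $U=K+\beta PU$ we obtain

$$\Phi=\rho-\beta P\rho,\qquad \rho=\sum_{t\ge0}\beta^tP^t\Phi .\tag{2}$$

The kernel $P$ is stochastically monotone, so $\rho$ is nondecreasing whenever $\Phi$ is.

**Proposition 1 (Necessary Conditions).** *Let Assumption 1 hold, with $Q(x,x)=0$ for all $x\ge1$.*

*(a) Consider two machines in states $(x+1,x)$. For the calendar $(1,1,0,0,\dots)$ let $v=U$, and for the calendar $(1,1,2,0,0,\dots)$ let $v=C+\beta QU$. In either case, worst-first is not optimal if $\Delta\Phi_v(x)<0$.*

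*(b) Suppose that $\Delta\Phi(x)<0$ for some $x\ge1$. For every constant calendar $R\ge1$ and all sufficiently large $N$, there is an initial state from which worst-first is not optimal.*

**Proof.** (a) After its intervention, the first machine has state at most $x$. Worst-first can therefore be taken to maintain the second machine next. Reversing these two interventions changes the cost by $\Phi_v(x+1)-\Phi_v(x)$.

(b) Start $R$ machines at $x+1$, another $R$ at $x$, and a reserve of $N-2R$ at $x-1$. Worst-first maintains the first group in period 0 and the second in period 1. Compare it with the policy that reverses these two decisions and then follows worst-first.

Under both policies, every state in period $t\ge2$ is at most $x+t-1$. Draw in advance the path that each reserve machine would follow if left alone. For fixed $t\ge2$, with probability tending to one as $N\to\infty$, at least $Rt$ of these paths are at $x+t-1$ in period $t$. At most $R(t-2)$ of those machines have been maintained earlier. On this event, both policies save exactly $R\rho(x+t-1)$ in period $t$.

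The savings in period $t$ are bounded by a polynomial in $t$, uniformly in $N$. By dominated convergence, the savings of worst-first minus those of the other policy tend to

$$R\,[\rho(x+1)+\beta P\rho(x)-\rho(x)-\beta P\rho(x+1)]=R\,\Delta\Phi(x)<0.\qquad\textbf{q.e.d.}$$

### 4.2. A single-machine sufficient condition

**Assumption 2.**

(a) $Q(x,s)Q(y,w)\ge Q(x,w)Q(y,s)$ whenever $x>y$ and $s>w$.

(b) $\Gamma\varphi\ge0$ for every nondecreasing $\varphi$.

Part (a) says that repair outcomes increase with wear in the likelihood ratio order. In particular, $Q$ is stochastically monotone. Part (b) says that a repair followed by wear leaves a stochastically worse machine than wear followed by a repair.

**Definition 2 (Closed Class).** A set $\mathcal V$ of functions on $\mathbb N$ is *closed* if it contains $U$ and is stable under addition of constants, finite convex combinations, pointwise minima of two functions, and the maps $v\mapsto K+\beta Pv$ and $v\mapsto C+\beta Qv$.

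**Theorem 1 (Single-Machine Condition).** *Let Assumptions 1 and 2 hold. If $\Phi_v$ is nondecreasing for every $v$ in some closed class $\mathcal V$, then worst-first is universally optimal.*

**Proof.** We may assume $N\ge2$. The class $\mathcal F=\{U-v:v\in\mathcal V\}$ contains zero. It is stable under addition of constants, convex combinations, maxima, and the maps $h\mapsto\beta Ph$ and $h\mapsto\rho+\beta Qh$. For $h\in\mathcal F$, the function $\Phi+\beta^2\Gamma h=\Phi_{U-h}$ is nondecreasing. Assumption 2(b) therefore gives

$$\Phi(x)-\Phi(y)+\beta^2[\Gamma h(x)-\Gamma h'(y)]\ge0\tag{3}$$

whenever $x>y$, $h\in\mathcal F$ and $h-h'$ is nondecreasing.

A subscript on a kernel indicates the coordinate on which it acts. For $J:\mathbb N^N\to\mathbb R$, put

$$F_SJ(\mathbf x)=\sum_{i\in S}\rho(x_i)+\beta\prod_{i\in S}Q_i\prod_{i\notin S}P_i\,J(\mathbf x),\qquad T_RJ=\max_{|S|=R}F_SJ .$$

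Call $J$ *regular* if it has the following properties.

i) It is symmetric, and it belongs to $\mathcal F$ as a function of any one coordinate.

ii) It is submodular: $J(\mathbf x+\mathbf e_i)-J(\mathbf x)$ is nonincreasing in $x_k$ for $k\ne i$.

iii) For $x\ge y$ and all $\mathbf z\in\mathbb N^{N-2}$,
$$\mathcal E_J(x,y,\mathbf z):=\rho(x)-\rho(y)+\beta(Q_1P_2-P_1Q_2)J(x,y,\mathbf z)\ge0 .$$

For regular $J$, averaging (iii) over the next states of the other machines gives an *exchange property*: replacing a member of $S$ by a non-member that is at least as worn does not decrease $F_SJ$. Hence every worst-first set attains $T_RJ$.

The zero function is regular by (2). We will show that $J'=T_RJ$ is regular whenever $J$ is. Backward induction then proves that worst-first maximises the savings over every finite horizon, and dominated convergence in (1) proves the theorem.

*Property (i).* Symmetry is clear. As a function of one coordinate, $F_SJ$ equals a constant plus either $\beta Ph$ or $\rho+\beta Qh$, where $h$ is a convex combination of one-coordinate sections of $J$. These functions and their maxima belong to $\mathcal F$.

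*Property (ii).* Each $F_SJ$ is submodular, because transitions are independent and stochastically monotone. Given $\mathbf x$ and $i\ne k$, list the machines by decreasing state, placing $i$ and $k$ ahead of any other machines with which they tie. The same list is sorted for $\mathbf x+\mathbf e_i+\mathbf e_k$. One set $S$ is thus optimal at both points, and

$$\begin{aligned}J'(\mathbf x)+J'(\mathbf x+\mathbf e_i+\mathbf e_k)&\le F_SJ(\mathbf x+\mathbf e_i)+F_SJ(\mathbf x+\mathbf e_k)\\&\le J'(\mathbf x+\mathbf e_i)+J'(\mathbf x+\mathbf e_k).\end{aligned}$$

*Property (iii).* The case $x=y$ follows from symmetry, so fix $x>y$ and $\mathbf z$. Let $X,Y,\hat X,\hat Y$ be independent, with respective laws $P(x,\cdot)$, $P(y,\cdot)$, $Q(x,\cdot)$, $Q(y,\cdot)$. Then $\hat Y\le Y\le x\le X\le x+1$, and

$$\mathcal E_{J'}(x,y,\mathbf z)=\rho(x)-\rho(y)+\beta\,\mathbb E\big[J'(\hat X,Y,\mathbf z)-J'(X,\hat Y,\mathbf z)\big].\tag{4}$$

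*Case A: at least $R$ entries of $\mathbf z$ exceed $x$.* Let $S$ consist of the $R$ most worn among machines $3,\dots,N$. This set is optimal at $(X,\hat Y,\mathbf z)$ and feasible at $(\hat X,Y,\mathbf z)$. Let $\mathbf Z$ be the next state of machines $3,\dots,N$ under $S$, and put $\bar J(s,w)=\mathbb EJ(s,w,\mathbf Z)$. Then (4) is at least

$$\rho(x)-\rho(y)+\beta^2\big[(QP)_1(PP)_2-(PP)_1(QP)_2\big]\bar J(x,y).$$

Substitute $QP=PQ+\Gamma$. Since $X\ge Y$, property (iii) of $J$ bounds the kernel terms that do not contain $\Gamma$:

$$\beta^2P_1P_2(Q_1P_2-P_1Q_2)\bar J(x,y)\ge\beta[P\rho(y)-P\rho(x)].$$

Put $h_w(s)=(PP)_2\bar J(s,w)$. By (2) and the symmetry of $\bar J$, expression (4) is at least

$$\Phi(x)-\Phi(y)+\beta^2[\Gamma h_y(x)-\Gamma h_x(y)].$$

Here $h_y\in\mathcal F$ by (i), and $h_y-h_x$ is nondecreasing by (ii). Inequality (3) completes this case.

*Case B: fewer than $R$ entries of $\mathbf z$ exceed $x$.* For $w\in\mathbb N$, sort the $N-1$ states $(w,\mathbf z)$ in decreasing order and maintain the first $R-1$ machines. Let $r(w)$ be the sum of their savings $\rho$. Let $\mathbf Z_w$ be the vector of next states of all $N-1$ machines, in that order. Define

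$$L(s,w)=\beta^{-1}r(w)+\mathbb EJ(s,\mathbf Z_w).$$

Each $L(\cdot,w)$ belongs to $\mathcal F$. The sorted vector is coordinatewise nondecreasing in $w$, so the vectors $\mathbf Z_w$ can be coupled to be nondecreasing in $w$. By (ii), $L$ is submodular. If we now put $h_w(s)=Q_2L(s,w)$, then again $h_y\in\mathcal F$ and $h_y-h_x$ is nondecreasing.

Maintaining machine 1 and the worst $R-1$ others shows that

$$J'(s,w,\mathbf z)\ge\rho(s)+\beta Q_1L(s,w).$$

Equality holds at $(s,w)=(X,\hat Y)$, where fewer than $R$ machines are more worn than machine 1. Apply the inequality at $(Y,\hat X)$, use the symmetry of $J'$, and substitute $PQ=QP-\Gamma$. This bounds (4) from below by

$$\begin{aligned}&\Phi(x)-\Phi(y)+\beta^2\big[(PQ)_1Q_2L(y,x)-(PQ)_1Q_2L(x,y)\big]\\&\qquad=\Phi(x)-\Phi(y)+\beta^2[\Gamma h_y(x)-\Gamma h_x(y)]+\beta^2\,\mathbb ED(\hat X,\hat Y),\end{aligned}$$

where $D(s,w)=P_1L(w,s)-P_1L(s,w)$. By (3), it remains to prove that $\mathbb ED(\hat X,\hat Y)\ge0$.

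By the exchange property, $\beta P_1L(s,w)$ is the maximum of $F_SJ(s,w,\mathbf z)$ over sets of size $R-1$ that omit machine 1. Similarly, $\beta P_1L(w,s)$ is the maximum over such sets that omit machine 2. Suppose that $s>w$. A set of the first kind either already omits machine 2, or can exchange machine 2 for machine 1 without loss. Thus $D(s,w)\ge0$. Since $D$ is antisymmetric, Assumption 2(a) gives

$$\mathbb ED(\hat X,\hat Y)=\sum_{s>w}D(s,w)\,[Q(x,s)Q(y,w)-Q(x,w)Q(y,s)]\ge0.\qquad\textbf{q.e.d.}$$

For perfect interventions $\Gamma v$ is constant, so the theorem only requires $\Psi$ to be nondecreasing. Some imperfect repairs behave similarly.

**Corollary 1 (Proportional Repairs).** *Let Assumption 1 hold with $P(x,x+1)=p$, and let $Q(x,\cdot)$ be binomial with parameters $x$ and $\alpha\in(0,1)$. If $K$ and $C$ are concave and $\Psi$ is nondecreasing, then worst-first is universally optimal. In particular, this holds for every $\beta$ and $p$ when $K$ and $C$ are linear, with respective slopes $f\ge b\ge0$.*

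**Proof.** Assumption 2(a) holds because $Q(x+1,y)/Q(x,y)$ increases in $y$. We have $\Delta Q\varphi=\alpha Q\Delta\varphi$, and hence $\Gamma\varphi=p(1-\alpha)Q\Delta\varphi$. These identities give Assumption 2(b). They also show that the concave functions form a closed class on which $\Gamma v$ is nonincreasing. In the linear case, $\Delta\Psi=(1-\beta\alpha)f-(1-\beta)b\ge0$. **q.e.d.**

## 5. Closed-Form Conditions for Truncated Geometric Repairs

We now take the repair law of [1]. Put $q=e^{-\nu}\in(0,1]$ and $[x]=1+q+\dots+q^{x-1}$, with $[0]=0$.

**Assumption 3.** Assumption 1 holds with $P(x,x+1)=p\in(0,1]$, $Q(0,0)=1$, and

$$Q(x,y)=q^y/[x],\qquad 0\le y<x.$$

The costs $K$ and $C$ are nondecreasing, and $\Delta\Psi(0)\ge0$.

Since $QK(1)=QK(0)$, the last requirement says that $H=(K-C+\beta PC)/(1-\beta)$ satisfies $H(1)\ge H(0)$. The pure deterioration index of [1] assumes that this function is increasing everywhere.

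Define

$$\mu=\frac q{1+q},\qquad \sigma=\frac q{(1+q)(1+q+q^2)},\qquad \delta\varphi(x)=\Delta\varphi(x+1)-q\,\Delta\varphi(x).$$

The operator $\delta$ measures convexity in the scale $[x]$. Both $\Delta$ and $\delta$ commute with $P$.

**Lemma 1.** *Assumption 3 implies Assumption 2. Moreover, for every $\varphi$,*

$$\Delta Q\varphi(0)=0,\qquad \delta Q\varphi(0)=\mu\,\Delta\varphi(0),\qquad \Delta\Gamma\varphi(0)=-p\mu\,\Delta\varphi(0),$$

*and for $x\ge1$,*

$$\Delta Q\varphi(x)=\sum_{z<x}A_{xz}\Delta\varphi(z),\quad \delta Q\varphi(x)=\sum_{z<x}B_{xz}\,\delta\varphi(z),\quad \Delta\Gamma\varphi(x)=p\sum_{z<x}M_{xz}\,\delta\varphi(z).$$

*The weights are nonnegative and independent of $\varphi$. The row sums of $A$ and $B$ are at most $\mu$, and those of $M$ are at most $\sigma$. Also $A_{10}=\mu$ and $M_{10}=\sigma$.*

**Proof.** The right side of Assumption 2(a) vanishes unless $s<y$, and in that case the two sides are equal.

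Let $Y_x$ have law $Q(x,\cdot)$. Then $\Gamma\varphi(x)=p\,\mathbb E[\varphi(Y_x+1)-\varphi(Y_{x+1})]$. For $x\ge1$, the variable $Y_{x+1}$ is zero with probability $1/[x+1]$, and is otherwise distributed as $Y_x+1$. Hence

$$\Gamma\varphi(0)=p\,\Delta\varphi(0),\qquad \Gamma\varphi(x)=\frac p{[x+1]}\,\mathbb E[\varphi(Y_x+1)-\varphi(0)]\quad(x\ge1).\tag{5}$$

This proves Assumption 2(b). The formulas at zero follow from (5) and the laws of $Y_0,Y_1,Y_2$.

Put $n_x=[x][x+1]$ and $m_x=[x][x+1][x+2]$. Telescoping gives

$$\sum_{z<x}q^z[z+1]=\frac{n_x}{[2]},\qquad \sum_{z<x}q^zn_{z+1}=\frac{m_x}{[3]}.\tag{6}$$

*The weights $A$.* From $Q\varphi(x)=\varphi(0)+\sum_{z<x}(1-[z+1]/[x])\Delta\varphi(z)$ we obtain $A_{xz}=q^x[z+1]/n_x$. Since $q^x\le q^{z+1}$, (6) bounds the row sums by $\mu$.

*The weights $B$.* For $z\ge-1$, let $\varphi_z(y)=[\max(y-z-1,0)]$. Every function has the locally finite expansion

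$$\varphi=\varphi(0)+\Delta\varphi(0)\,\varphi_{-1}+\sum_{z\ge0}\delta\varphi(z)\,\varphi_z .$$

For $x\ge\max(1,z+1)$, the formula for $A$ and equations (5) and (6) give

$$\Delta Q\varphi_z(x)=\frac{q^{x-z-1}}{[2]}\Big(1-\frac{n_{z+1}}{n_x}\Big),\qquad \Gamma\varphi_z(x)=\frac{p\,q^{z+1}n_{x-z-1}}{[2]\,n_x}.\tag{7}$$

Both quantities are zero for $1\le x\le z+1$. By (7), the function $\varphi_{-1}$ contributes nothing to $\delta Q\varphi(x)$ or $\Delta\Gamma\varphi(x)$ when $x\ge1$. The first formula in (7) yields $B_{xz}=q^{2x-z}n_{z+1}/m_x$. Since $q^{2x-z}\le q^{z+2}$, (6) bounds the row sums by $q^2/[3]\le\mu$.

*The weights $M$.* Apply the identity $[k+2][x]-[k][x+2]=[2]\,q^k[x-k]$, with $k=x-z-1$, to the second formula in (7). This gives

$$M_{xz}=q^x[z+1][x-z]/m_x .$$

The $q$-binomial theorem [17, Theorem 3.3] states that the coefficient of $t^{x-1}$ in $\prod_{i=0}^3(1-q^it)^{-1}$ is $m_x/([2][3])$. Since $\sum_z[z+1]t^z=(1-t)^{-1}(1-qt)^{-1}$, it follows that

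$$\sum_{z<x}q^{2z}[z+1][x-z]=\frac{m_x}{[2][3]}.$$

Average this sum with its reversal $z\mapsto x-1-z$, and use $\tfrac12(q^{2z}+q^{2(x-1-z)})\ge q^{x-1}$. We obtain $\sum_zM_{xz}\le q/([2][3])=\sigma$. **q.e.d.**

For $\eta\ge0$, let

$$\mathcal V_\eta=\{v:\ 0\le\Delta v\le\Delta U,\ \ \delta v\le\delta U+\eta\}.$$

**Lemma 2.** *Under Assumption 3, $U\in\mathcal V_\eta$ and $\Delta\Phi_v(0)\ge0$ for all $v\in\mathcal V_\eta$. The class $\mathcal V_\eta$ is closed if $\rho$ is nondecreasing and*

$$\delta(C+\beta Qv)\le\delta U+\eta\qquad\text{for all }v\in\mathcal V_\eta.\tag{8}$$

**Proof.** The function $U$ is nondecreasing, and $\Delta\Phi_v(0)=\Delta\Psi(0)+\beta^2p\mu\,\Delta v(0)\ge0$.

The defining bounds are preserved by adding constants and taking convex combinations. Minima preserve the bounds on $\Delta v$. They also preserve the upper bound on $\delta v(x)=v(x+2)-(1+q)v(x+1)+qv(x)$, as is seen by choosing the function that attains the minimum at $x+1$.

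The map $v\mapsto K+\beta Pv$ preserves the class because it fixes $U$ and $P$ commutes with $\Delta$ and $\delta$. Finally, Lemma 1 gives $0\le\Delta(C+\beta Qv)\le\Delta(C+\beta QU)=\Delta U-\Delta\rho$. **q.e.d.**

### 5.1. General costs

**Theorem 2 (Exact Criterion).** *Let Assumption 3 hold, and suppose that $\delta\rho\ge0$. The following are equivalent.*

*(a) Worst-first is universally optimal.*

*(b) For some constant calendar $R\ge1$, worst-first is optimal for all $N\ge R$ and all initial states.*

*(c) The function $\Phi$ is nondecreasing.*

**Proof.** Clearly (a) implies (b). Proposition 1(b) and Lemma 2 show that (b) implies (c).

Assume (c), so that $\rho$ is nondecreasing by (2). For $v\in\mathcal V_0$, Lemma 1 gives

$$\delta(C+\beta Qv)\le\delta(C+\beta QU)=\delta U-\delta\rho\le\delta U.$$

It also gives $\Delta\Phi_v(x)\ge\Delta\Phi(x)\ge0$ for $x\ge1$. Lemma 2 and Theorem 1 now imply (a). **q.e.d.**

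**Corollary 2 (Convex Operation Costs).** *Under Assumption 3, the equivalence in Theorem 2 holds whenever $K$ is convex, $C$ is concave, $\Delta C(0)\le\Delta K(0)$ and $q\le(\sqrt5-1)/2$.*

**Proof.** The sequence $u_x=\Delta U(x)$ is nondecreasing and at least $\Delta K(0)/(1-\beta)$. Consequently,

$$\delta U(x)\ge(1-q)u_x,\quad \delta C(x)\le(1-q)(1-\beta)u_x,\quad \delta QU(x)\le\Delta QU(x+1)\le\mu u_x .$$

Thus $\delta\rho(x)\ge\beta(1-q-\mu)u_x$, which is nonnegative for the stated values of $q$. **q.e.d.**

### 5.2. Linear and quadratic costs

For the cost families of [1], no restriction on $q$ or $\delta\rho$ is needed. Let

$$K(x)=e+fx+gx^2,\qquad C(x)=a+bx,\qquad b,f,g\ge0.\tag{9}$$

The last requirement of Assumption 3 becomes $(1-\beta)b\le f+g$. Put

$$\lambda=\frac{\beta p}{1-\beta},\qquad k_x=\Delta K(x)=f+g(2x+1),\qquad u_x=\Delta U(x)=\frac{k_x+2g\lambda}{1-\beta}.$$

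**Theorem 3 (Two-Machine Test).** *Under Assumption 3, with costs (9), the following are equivalent.*

*(a) Worst-first is universally optimal.*

*(b) Worst-first is optimal for two machines in states $(2,1)$ under each of the calendars $(1,1,0,0,\dots)$ and $(1,1,2,0,0,\dots)$.*

*(c) The parameters satisfy*

$$k_1-\beta\mu k_0-(1-\beta)b\ \ge\ \beta^2p\,\sigma\,\max\{u_1-qu_0,\ (1-q)b+\beta\mu u_0\}.\tag{10}$$

**Proof.** Clearly (a) implies (b). Write $\theta=\beta\mu$ and $\gamma=\beta^2p\sigma$, and let $d$ be the maximum in (10). By Lemma 1,

$$\Delta\Phi_v(1)=k_1-\theta k_0-(1-\beta)b-\gamma\,\delta v(0).\tag{11}$$

The two entries of the maximum are $\delta U(0)$ and $\delta(C+\beta QU)(0)$. Proposition 1(a) therefore shows that (b) implies (c).

Assume (c). Then

$$b+\frac{\gamma d}{1-\beta}\le\frac{k_1-\theta k_0}{1-\beta}\le u_1-\theta u_0 .\tag{12}$$

Moreover,

$$(1-\theta)(u_1-qu_0)-(1-q)(u_1-\theta u_0)=(q-\theta)(u_1-u_0)\ge0 .$$

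Combining these inequalities with $u_1-qu_0\le d$ gives

$$(1-q)\Big(b+\frac{\gamma d}{1-\beta}\Big)\le(1-\theta)d .\tag{13}$$

Take $\eta=d-\delta U(0)$. The bound on $\delta v$ that defines $\mathcal V_\eta$ becomes $\delta v(x)\le d+\tau x$, where $\tau=2g(1-q)/(1-\beta)$. We verify the hypotheses of Lemma 2 and Theorem 1.

*The function $\rho$ is nondecreasing.* Assumption 3 gives $\Delta\rho(0)=u_0-b\ge0$. For $x\ge1$, Lemma 1 and (12) give

$$\Delta\rho(x)\ge u_x-\theta u_{x-1}-b\ge u_1-\theta u_0-b\ge0 .$$

*Condition (8) holds.* For $v\in\mathcal V_\eta$, we have $\delta(C+\beta Qv)(0)\le(1-q)b+\theta u_0\le d$. For $x\ge1$, Lemma 1 and (13) give

$$\delta(C+\beta Qv)(x)\le(1-q)b+\theta(d+\tau x)\le d+\tau x .$$

*Each $\Phi_v$ is nondecreasing.* Lemma 2 covers $x=0$. For $x\ge1$, Lemma 1 and (10) give

$$\begin{aligned}\Delta\Phi_v(x)&\ge k_x-\theta k_{x-1}-(1-\beta)b-\gamma\big(d+\tau(x-1)\big)\\&\ge(x-1)\big(2g(1-\theta)-\gamma\tau\big).\end{aligned}$$

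If $g=0$, the last expression is zero. If $g>0$, then $d>0$, and (13) gives $\gamma\tau\le2g(1-\theta)$.

Theorem 1 now proves (a). **q.e.d.**

**Corollary 3.** *Let Assumption 3 hold with costs (9).*

*(a) If $g=0$, $b\le f$ and $\lambda\le6$, then worst-first is universally optimal for every $q$. The constant 6 cannot be increased.*

*(b) Fix $p$, $q$ and the costs, with $f+g>0$. For all $\beta$ sufficiently close to one, no policy that ranks the states in a fixed order is optimal for all fleets, initial states and calendars. If also $q<1$ or $g>0$, then for all $\beta$ sufficiently close to one and every constant calendar $R\ge1$, worst-first is suboptimal from some initial state in every sufficiently large fleet.*

**Proof.** (a) The left side of (10) is at least $\beta f/(1+q)$. The right side is at most $\beta f\lambda\sigma\max\{1-q,\mu\}$. It therefore suffices that

$$6q\max\{1-q,\mu\}\le1+q+q^2 .$$

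This follows from $7q^2-5q+1>0$ and $(1+q)(1+q+q^2)\ge2q\cdot3q$.

For $q=1$ and $b=f>0$, condition (10) is exactly $\beta\lambda\le6$. Any $\lambda>6$ violates it when $\beta$ is close to one and $p=\lambda(1-\beta)/\beta$.

(b) As $\beta\to1$, the left side of (10) stays bounded while $u_0\to\infty$. Hence (10) fails. The estimates $\Delta\rho(0)=u_0-b$ and $\Delta\rho(x)\ge u_1-\beta\mu u_0-b$ for $x\ge1$ show that $\rho$ becomes strictly increasing. The calendar $(1,0,0,\dots)$ then rules out every fixed ranking other than worst-first.

If $q<1$ or $g>0$, then also $u_1-qu_0\to\infty$. Equation (11) gives $\Delta\Phi(1)<0$, and Proposition 1(b) applies. **q.e.d.**

**Comment.** The failure has a direct explanation. A postponed intervention can remove wear acquired during the wait. An additional unit of wear raises the expected post-repair state by $\mu$ for a machine in state 1, but only by $\mu-(1-q)\sigma$ for a machine in state 2. Making the more worn machine wait can thus produce a lasting improvement, at the price of a higher immediate cost.

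## 6. Numerical Assessment

Take a strictly increasing linear operation cost and a constant maintenance cost. By Theorem 3, worst-first is universally optimal exactly when

$$p\le p^*=\frac{(1-\beta)(1-\beta\mu)}{\beta^2\sigma\max\{1-q,\beta\mu\}} .$$

Table 1 gives rounded values of this expression.

| $q$ | $\beta=0.95$ | $\beta=0.99$ | $\beta=0.999$ |
|---|---|---|---|
| $1$ | 0.367 | 0.062 | 0.0060 |
| $1/2$ | 0.398 | 0.072 | 0.0070 |
| $1/4$ | 0.393 | 0.072 | 0.0070 |
| $1/8$ | 0.581 | 0.107 | 0.0105 |

*Table 1. Largest wear probability for which worst-first is universally optimal.*

The experiments in [1] use wear probabilities between 0.01 and 0.025. This range lies below every threshold in the first two columns. For $\beta=0.999$ and $q=1/2$, it lies entirely above the threshold. In that case $\Delta\Phi(1)<0$, so worst-first is suboptimal from some initial states in large fleets, even with a single permanent repairman.

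## 7. Conclusions

For identical machines without failures, and with a prescribed number of interventions, we have given a single-machine condition under which maintaining the most worn machines is exactly optimal. For a constant wear rate, truncated geometric repairs and the costs (9), subject to Assumption 3, inequality (10) is necessary and sufficient. If the policy fails anywhere in that model, it already fails with two machines and at most three periods of maintenance.

These results concern exact optimality, and they do not bound the loss when it fails. They also leave open the cases of random failures, heterogeneous machines and state-dependent idling.

## References

[1] D. Ruiz-Hernández, J. M. Pinar-Pérez and D. Delgado-Gómez (2020). Multi-machine preventive maintenance scheduling with imperfect interventions: A restless bandit approach. *Computers & Operations Research* 119, 104927. arXiv:2401.14055.

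[2] P. Whittle (1988). Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability* 25A, 287–298.

[3] K. Glazebrook, H. Mitchell and P. Ansell (2005). Index policies for the maintenance of a collection of machines by a set of repairmen. *European Journal of Operational Research* 165, 267–284.

[4] K. Glazebrook, D. Ruiz-Hernández and C. Kirkbride (2006). Some indexable families of restless bandit problems. *Advances in Applied Probability* 38, 643–672.

[5] N. Akbarzadeh and A. Mahajan. Conditions for indexability of restless bandits and an $O(K^3)$ algorithm to compute Whittle index. arXiv:2008.06111.

[6] R. Weber and G. Weiss (1990). On an index policy for restless bandits. *Journal of Applied Probability* 27, 637–648.

[7] N. Gast, B. Gaujal and C. Yan. Exponential convergence rate for the asymptotic optimality of Whittle index policy. arXiv:2012.09064.

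[8] J. Niño-Mora (2023). Markovian restless bandits and index policies: A review. *Mathematics* 11, 1639.

[9] G. Koole (1995). Optimal repairman assignment in two symmetric maintenance models. *European Journal of Operational Research* 82, 295–301.

[10] D. Tian and R. Shone (2026). Dynamic repair and maintenance of heterogeneous machines dispersed on a network: A rollout method for online reinforcement learning. arXiv:2602.19277.

[11] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao and B. Krishnamachari. Optimality of myopic sensing in multi-channel opportunistic access. arXiv:0811.0637.

[12] S. H. A. Ahmad and M. Liu. Multi-channel opportunistic access: A case of restless bandits with multiple plays. arXiv:0910.1954.

[13] Y. Ouyang and D. Teneketzis. On the optimality of myopic sensing in multi-state channels. arXiv:1305.6993.

[14] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh and E. Modiano (2018). Scheduling policies for minimizing age of information in broadcast wireless networks. *IEEE/ACM Transactions on Networking* 26, 2637–2650.

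[15] G. Koole (2007). Monotonicity in Markov reward and decision chains: Theory and applications. *Foundations and Trends in Stochastic Systems* 1, 1–76.

[16] J. G. Shanthikumar and D. D. Yao (1991). Bivariate characterization of some stochastic order relations. *Advances in Applied Probability* 23, 642–659.

[17] G. E. Andrews (1976). *The Theory of Partitions*. Addison-Wesley.
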